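# A Nearly Dimension-Free First-Order Algorithm for Componentwise KKT Accuracy in Large-Scale DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sGS-HPR algorithm of Wang et al. reduces the KKT residual of the DC optimal power flow (DCOPF) problem at the rate $O(R_0/k)$, where $R_0$ is a weighted Euclidean distance to a primal-dual solution. The resulting iteration bound can grow polynomially with the size of the grid, even if each constraint only has to meet a fixed relative tolerance. We reduce this dependence to a logarithm. For every feasible linear program with $m$ constraints and finite variable bounds, a single-loop first-order algorithm returns, after $O(\varepsilon^{-1}\log(2m)\log(2/(\varepsilon\delta)))$ iterations, an exact primal-dual solution of a nearby problem with the same constraint matrix. Each right-hand side moves by at most $\varepsilon$ times the range of its row over the box, and the costs move by a relative amount $\delta$ in a weighted $\ell_1$ norm. The count involves no solution norm or condition number, and it also holds for separable convex costs. For linear costs, an iteration has the same order of cost as an sGS-HPR iteration. On a DCOPF family with $N+1$ buses, the algorithm reaches a fixed accuracy in $O(\log N)$ iterations, whereas cold-started sGS-HPR with any fixed penalty needs $\Omega(\sqrt N)$. For $\delta\le\varepsilon\le1/16$, the count is optimal up to the factor $\log(2m)$ among methods whose iterates gain support only through matrix-vector products.**

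***Index Terms*—DC optimal power flow, KKT residual, componentwise backward error, area convexity, first-order methods, computational complexity**

## I. Introduction

### A. Background

A multi-period DCOPF model contains a constraint for every line, unit and storage device in every period. A usable dispatch must meet each of these constraints to a tolerance. Usable prices must likewise satisfy each complementarity and stationarity condition. A small average error is not sufficient, since it may be concentrated on one line.

Wang et al. [1] solve this model by a Halpern Peaceman–Rachford (HPR) method with a symmetric Gauss–Seidel (sGS) decomposition. Their Theorem 1 bounds the Karush–Kuhn–Tucker (KKT) residual by

$$\|\mathcal R(\bar w^{k+1})\|_2\le\frac{\sigma(\|A\|+\|\sqrt{\mathcal T_1}\|)+1}{\sqrt\sigma}\cdot\frac{R_0}{k+1}.\tag{1}$$

Here $\sigma$ is the penalty, $\mathcal T_1$ is the sGS proximal operator, and $R_0=\|w^0-w^*\|_{\mathcal M}$ is the initial distance to the limit point. Their Theorem 2 converts (1) into a count of floating-point operations (flops).

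The distance $R_0$ aggregates all outputs and all multipliers. When $n$ coordinates of the solution have unit size, it is typically of order $\sqrt n$, and large multipliers increase it further. We ask whether every component of the KKT residual can be made small without paying for this growth.

### B. Previous Research

Bound (1) rests on the accelerated preconditioned ADMM of [2]. Chen et al. [3] proved that Halpern-accelerated linearized ADMM attains the exact minimax Euclidean KKT residual among deterministic linear-span methods built on the same update map. The survey [4] states (1) as the global guarantee for the basic HPR method. Optimal and nearly optimal KKT bounds for augmented Lagrangian methods [5], [6] are also Euclidean. Restarted methods converge linearly, at rates governed by sharpness constants [7], [8] or by the circuit imbalance of the matrix [9]. These parameters can be exponentially bad.

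The closest work in the maximum norm concerns games between a box and a simplex. Sherman's area-convex regularizer [10] gives a duality gap $\gamma$ in $O(\gamma^{-1}\log m)$ outer iterations. Cohen, Sidford and Tian [11] related this result to extragradient methods, and Jambulapati and Tian [12] removed the logarithmic cost of its inner loop.

These results control feasibility and the objective value. The usual conversion of a gap into stationarity error $\delta$, at a feasibility loss $\varepsilon$, needs a gap of order $\varepsilon\delta$. The resulting bound is polynomial in $1/\delta$. Since $\delta$ bounds a sum over the variables, controlling each variable brings back a polynomial dependence on $n$. Regularized box-simplex games can be solved to high accuracy [13], but the gradient of the regularizer then remains in the stationarity condition.

Our algorithm uses Sherman's regularizer. Its extrapolation, and the telescoping argument that accompanies it, follow primal-dual and optimistic methods [14]–[16]. The geometric magnification of reduced costs is related to cost scaling [17] and iterative refinement [18]; see also [9]. The ingredient that is new, to our knowledge, is to average the primal and dual iterates with geometric weights running in opposite directions. This turns a bounded regret into a bound on every constraint error together with geometric decay of the stationarity error.

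### C. Contributions

All results are in exact arithmetic and assume feasibility and finite variable bounds, as in [1].

i) **Algorithm**: We propose a two-way averaging primal-dual (TAPD) algorithm. It reaches relative accuracy $\varepsilon$ in every constraint and relative stationarity error $\delta$ in
$$\big\lceil137\,\varepsilon^{-1}\ln(2m)\ln(270/(\varepsilon\delta))\big\rceil$$
iterations (Theorem 1). For linear costs, the same order of work also controls the objective value (Corollary 1).

ii) **Implementation**: For linear costs every step is explicit. In the flop bound of [1], the factor containing $R_0$ is replaced, up to logarithms, by a norm of the vector of row ranges (Theorem 2). For the maximum norm of the KKT residual, this is the range of a single row. In the Euclidean norm, neither bound dominates the other on all instances.

iii) **Comparison**: With a cold start and a fixed penalty, sGS-HPR needs $\Omega(\sqrt N)$ iterations for constant componentwise accuracy on a family of DCOPF instances. This holds under any diagonal scaling computed from the constraint matrix (Proposition 3). We also prove a lower bound of order $\varepsilon^{-1}\log(1/\delta)$ for methods that gain support only through matrix-vector products (Proposition 4).

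Section II defines the problem and the accuracy measure. Section III presents the algorithm and its convergence properties, and Section IV gives its flop count. Section V contains the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We write $A^*$ for the transpose, $\Pi_C$ for the Euclidean projection, and $\mathcal N_C$ for the normal cone, which is empty outside $C$. The product $\circ$, and absolute values, squares, quotients and exponentials of arrays, act entrywise. The probability simplex in $\mathbb R^{2m}$ is $\Delta$.

## II. Mathematical Model Formulation

### A. The Compact Form

We consider

$$\min_x\ f(x)=\sum_{j=1}^nf_j(x_j)\quad\text{s.t.}\quad A_1x=b_1,\quad A_2x\ge b_2,\quad x\in C=[l,u],\tag{2}$$

where each $f_j:\mathbb R\to\mathbb R$ is convex. Put $A=[A_1;A_2]\in\mathbb R^{m\times n}$, $b=[b_1;b_2]$ and $D=\mathbb R^{m_1}\times\mathbb R^{m_2}_+$.

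The DCOPF model of [1, Section II] is the case $f(x)=\langle c,x\rangle$. It has $T$ periods, $N_L$ lines, $N_G$ conventional generators, $N_{RG}$ renewable generators and $N_{ESS}$ storage devices. The equalities express power balance and terminal storage levels. The inequalities express line limits through shift factors, reserves, ramping and storage capacity.

**Assumption 1.** *The bounds $l,u$ are finite and (2) is feasible.*

For linear costs and finite bounds, feasibility is equivalent to the existence of a KKT point, which is the assumption made in [1].

### B. Componentwise KKT Accuracy

Define the widths of the variables and the ranges of the rows and of the cost:

$$\gamma_j=u_j-l_j,\qquad\rho_i=\sum_j|A_{ij}|\gamma_j,\qquad\rho_0=\max_Cf-\min_Cf.$$

Thus $\rho_i$ is the difference between the largest and smallest values of $(Ax)_i$ on $C$. Write $\rho=(\rho_1,\dots,\rho_m)$. For linear costs, $\rho_0=\sum_j|c_j|\gamma_j$.

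**Definition 1.** *A pair $(x,y)\in C\times D$ is an $(\varepsilon,\delta)$-KKT pair if there are vectors $e,d$ such that*

$$e\in Ax-b+\mathcal N_D(y),\qquad d\in\partial f(x)-A^*y+\mathcal N_C(x),\tag{3}$$

$$|e_i|\le\varepsilon\rho_i\ \ \text{for all }i,\qquad\sum_j\gamma_j|d_j|\le\delta\rho_0.\tag{4}$$

By (3), $(x,y)$ is an exact primal-dual solution for the right-hand side $b+e$ and the cost $f-\langle d,\cdot\rangle$. This is a backward error in the spirit of Oettli and Prager [19], with $A$ unchanged. Every constraint is violated by at most $\varepsilon\rho_i$, and every inequality with a positive price is within $\varepsilon\rho_i$ of binding. The definition does not depend on the units of the rows or the variables.

### C. Normalization

We first substitute all fixed variables. We then delete each row that holds throughout $C$ and give it the multiplier zero. Finally, we set each variable whose remaining column is zero to a minimizer of its own cost. These steps preserve the remaining $\rho_i$ and do not increase $m$ or $\rho_0$. The removed components satisfy (3) with zero error.

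We may therefore assume that $m\ge1$, that all $\gamma_j$ and $\rho_1,\dots,\rho_m$ are positive, and that $A$ has no zero column. Each remaining inequality is violated somewhere in $C$, so

$$(Ax-b)_i<\rho_i\quad\text{for all }x\in C\text{ and all inequality rows }i.\tag{5}$$

Let $\mathbb B=[-1,1]^{n+m_2}$. For an inequality row $i$, denote by $j(i)>n$ the index of its slack coordinate. A point $\xi\in\mathbb B$ represents

$$x_j=\tfrac12(l_j+u_j+\gamma_j\xi_j),\qquad s_i=\rho_i(1+\xi_{j(i)}),\tag{6}$$

with $s_i=0$ for equality rows. Define $\hat A$, $\hat b$ and $\varphi$ by

$$(\hat A\xi-\hat b)_i=\frac{(Ax-s-b)_i}{2\rho_i},\qquad\varphi(\xi)=\frac{2f(x)}{\rho_0},\tag{7}$$

where $\varphi=0$ if $\rho_0=0$. The function $\varphi$ varies by at most $2$ on $\mathbb B$.

For $j\le n$ we have $\hat A_{ij}=A_{ij}\gamma_j/(4\rho_i)$, so these entries have absolute sum $1/4$ in each row. The slack entry of an inequality row is $-1/2$. Put

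$$G=[\hat A;-\hat A],\qquad g=[\hat b;-\hat b],\qquad W=|G|.$$

Every row sum of $W$ is at most $1$. By Assumption 1 and (5), there is a point $\xi^0\in\mathbb B$ with $G\xi^0=g$. This point is used only in the analysis.

## III. The Proposed TAPD Algorithm

### A. The Iteration

For $\varepsilon\in(0,1]$, set

$$L=\ln(2m),\qquad\eta=\frac\varepsilon5,\qquad\tau=\frac{\varepsilon}{135L},\qquad\beta_k=L(1+\tau)^k.\tag{8}$$

The algorithm maintains a multiplier $\lambda^k\in\mathbb R^{2m}$, which defines the separable Lagrangian

$$\varphi_k(\xi)=\varphi(\xi)+\langle\lambda^k,G\xi\rangle.$$

---

**Algorithm 1** The TAPD algorithm for problem (2).

Set $v^0=\hat\xi^0=0$, $r^0=\lambda^0=0$ and $p^{-1}=p^0=\mathbf 1/(2m)$.

**for** $k=1,\dots,K$ **do**

Step 1. Let $v^k$ minimize, over $v\in\mathbb B$,
$$\tau\beta_{k-1}\varphi_{k-1}(v)+\big\langle G^*(2p^{k-1}-p^{k-2})-(W^*p^{k-2})\circ v^{k-1},\,v\big\rangle+\tfrac12\langle W^*p^{k-1},v^2\rangle.$$

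Step 2. $\displaystyle\hat\xi^k=\frac{\hat\xi^{k-1}+\tau v^k}{1+\tau},\qquad r^k=\frac{r^{k-1}+\tau(Gv^k-g)}{1+\tau}$.

Step 3. Let $p^k\in\Delta$ be proportional to $\exp\big(\tfrac1{24}\big[r^k/\tau-\tfrac12W(v^k)^2\big]\big)$.

Step 4. $\lambda^k=\lambda^{k-1}+p^k/\beta_k$.

**end for**

Step 5. Choose $\bar\xi\in\arg\min\{\varphi_K(\xi):\xi\in\mathbb B,\ \|\xi-\hat\xi^K\|_\infty\le\eta\}$, and obtain $(x,s)$ from $\bar\xi$ by (6).

Step 6. Write $\lambda^K=[\lambda^+;\lambda^-]$ and $\hat y=\lambda^--\lambda^+$. For equality rows set $\tilde y_i=\hat y_i$. For inequality rows set $\tilde y_i=\max\{\hat y_i,0\}$ if $s_i=0$, and $\tilde y_i=0$ otherwise.

**return** $x$ and $y$, where $y_i=\rho_0\tilde y_i/(4\rho_i)$.

---

The two averages are

$$\hat\xi^K=\tau\sum_{k=1}^K(1+\tau)^{k-K-1}v^k,\qquad\lambda^K=\frac1L\sum_{k=1}^K(1+\tau)^{-k}p^k.$$

The primal average favors recent iterates, while the multiplier receives ever smaller corrections. The factor $\beta_k$ magnifies the reduced costs at the rate at which these corrections shrink.

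### B. Convergence Properties

Put $Z_k=\beta_k\varphi_k$. Step 4 gives

$$\ell_k:=Z_k-Z_{k-1}=\tau Z_{k-1}+\langle p^k,G\,\cdot\,\rangle.\tag{9}$$

We regard $\ell_k$ as a loss for $v^k$ and $(r^k-r^{k-1})/\tau$ as a gain for $p^k$. Although the losses may grow geometrically, the total regret stays bounded. The proof is in ***Appendix A***.

**Proposition 1.** *For every $K\ge1$ and every $(v,p)\in\mathbb B\times\Delta$,*

$$\sum_{k=1}^K\Big[\ell_k(v^k)-\ell_k(v)+\tfrac1\tau\langle r^k-r^{k-1},p-p^k\rangle\Big]\le\tfrac12+24L.\tag{10}$$

Next, start the primal average from the feasible point $\xi^0$:

$$\xi^k=\frac{\xi^{k-1}+\tau v^k}{1+\tau}\in\mathbb B.\tag{11}$$

Induction on $k$ shows that

$$r^k=G\xi^k-g,\qquad\xi^k-\hat\xi^k=(1+\tau)^{-k}\xi^0.\tag{12}$$

The factor $1+\tau$ by which $Z_k$ grows cancels the factor $1/(1+\tau)$ in (11). This yields the central estimate, proved in ***Appendix B***.

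**Proposition 2.** *Under Assumption 1, for every $K\ge1$,*

$$\beta_K\Big(\varphi_K(\xi^K)-\min_{\mathbb B}\varphi_K\Big)+\frac1\tau\|\hat A\xi^K-\hat b\|_\infty\le27L.\tag{13}$$

Both terms are nonnegative. The largest constraint error of $\xi^K$ therefore never exceeds $\eta$, while the Lagrangian gap is at most $27(1+\tau)^{-K}$. Steps 5 and 6 convert this gap into stationarity and complementarity, as shown in ***Appendix C***.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\varepsilon,\delta\in(0,1]$. Algorithm 1 returns an $(\varepsilon,\delta)$-KKT pair of (2) whenever*

$$K\ge\frac{137\ln(2m)}{\varepsilon}\,\ln\frac{270}{\varepsilon\delta}.\tag{14}$$

**Remark 1.** *The choice $\delta=\varepsilon/n$ gives $\gamma_j|d_j|\le\varepsilon\rho_0/n$ for every variable. Thus every stationarity error is also at most $\varepsilon$ relative to the average cost range, after $O(\varepsilon^{-1}\log(2m)\log(2n/\varepsilon))$ iterations.*

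On an ill-conditioned problem, a small KKT residual need not imply a good objective value. For linear costs, both can be obtained together. The proof is in ***Appendix D***.

**Corollary 1.** *Let $f$ be linear, let Assumption 1 hold, and let $f^*$ be the optimal value. For $\varepsilon,\delta\in(0,1]$, an $(\varepsilon,\delta)$-KKT pair with $f(x)\le f^*+\varepsilon\rho_0$ can be computed in $O(\varepsilon^{-1}\log(2m)\log(2/(\varepsilon\delta)))$ iterations. Each uses $O(1)$ products with $A$, $|A|$ and their transposes, and $O(m+n)$ further operations.*

## IV. Fast Implementation of the TAPD Algorithm

In this section $f(x)=\langle c,x\rangle$. We count a scalar exponential or logarithm as one flop.

### A. Closed-form Updates

Let $\hat c=\nabla\varphi$ and $\zeta^k=\hat c+G^*\lambda^k$. This vector is updated by $\zeta^k=\zeta^{k-1}+G^*p^k/\beta_k$. Steps 1 and 5 become

$$v^k=\Pi_{\mathbb B}\left(\frac{(W^*p^{k-2})\circ v^{k-1}-G^*(2p^{k-1}-p^{k-2})-\tau\beta_{k-1}\zeta^{k-1}}{W^*p^{k-1}}\right),$$

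$$\bar\xi=\Pi_{\mathbb B}\big(\hat\xi^K-\eta\operatorname{sign}(\zeta^K)\big).$$

The denominator is positive because $p^{k-1}>0$ and $W$ has no zero column. It is a diagonal preconditioner of Pock–Chambolle type [20], reweighted at every iteration by $p^{k-1}$.

### B. Computational Complexity Analysis

An iteration needs the four products $Gv^k$, $W(v^k)^2$, $G^*p^k$ and $W^*p^k$, together with $O(m+n)$ flops.

In the DCOPF model, the line rows consist of $O(T)$ blocks with $N_L$ rows and $O(N_G+N_{RG}+N_{ESS})$ columns. The storage rows, their absolute values and their transposes are applied by running sums. The other rows have $O(n)$ nonzeros in total. This gives the following bound, which equals that of [1, Corollary 2].

**Corollary 2.** *For the DCOPF model, an iteration of Algorithm 1 costs $O(TN_L(N_G+N_{RG}+N_{ESS}))$ flops.*

The KKT residual in (1) is

$$\mathcal R(y,z,x)=\big(y-\Pi_D(y-Ax+b),\ \ x-\Pi_C(x-z),\ \ c-A^*y-z\big).$$

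We complete the output of Algorithm 1 by letting $z$ be the projection of $c-A^*y$ onto $-\mathcal N_C(x)$. Let $\gamma_{\min}$ be the least positive width.

**Theorem 2.** *Consider the DCOPF model under Assumption 1. For every $\alpha\in[1,\infty]$ and $\nu>0$, Algorithm 1 finds $(y,z,x)$ with $\|\mathcal R(y,z,x)\|_\alpha\le\nu$ in*

$$O\left(TN_L(N_G+N_{RG}+N_{ESS})\Big(1+\frac{\|\rho\|_\alpha}{\nu}\Big)\ln(2m)\,\ln\Big(2+\frac{\|\rho\|_\alpha+\rho_0/\gamma_{\min}}{\nu}\Big)\right)\tag{15}$$

*flops.*

*Proof:* Let $(x,y)$ satisfy (3) and (4). Then $y=\Pi_D(y-Ax+b+e)$. Since $\Pi_D$ is nonexpansive in each coordinate, the $i$th entry of the first block of $\mathcal R$ has magnitude at most $\varepsilon\rho_i$. The second block vanishes by the choice of $z$. The cone $\mathcal N_C(x)$ is a product of intervals, so the $j$th entry of the third block has magnitude at most $|d_j|$. Hence

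$$\|\mathcal R(y,z,x)\|_\alpha\le\varepsilon\|\rho\|_\alpha+\delta\rho_0/\gamma_{\min}.$$

Take $\varepsilon=\min\{1,\nu/(2\|\rho\|_\alpha)\}$ and $\delta=\min\{1,\nu\gamma_{\min}/(2\rho_0)\}$, with $\delta=1$ if $\rho_0=0$. Theorem 1 and Corollary 2 give (15). ■

**Remark 2.** *Bound (1) can be better than (15), for example after a good warm start. One can alternate the iterations of the two algorithms and stop when either finishes. This attains the smaller of the two flop bounds up to a constant.*

**Remark 3.** *Theorem 1 also applies to a sparse DCOPF formulation with bounded angle, flow and storage-level variables. For a connected network, an iteration then costs $O(T(N_L+N_G+N_{RG}+N_{ESS}))$ flops. The tolerances in that case refer to the rows of the sparse formulation.*

## V. Worst-case Comparisons

### A. Comparison with sGS-HPR

One might hope that a sharper analysis would give sGS-HPR a guarantee like (14). The next result, proved in ***Appendix E***, rules this out. It covers the HPR method of [1, Algorithm 1] with every admissible proximal operator $\mathcal T_1$, and hence sGS-HPR.

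**Proposition 3.** *For every $N\ge2$, there is a single-period DCOPF constraint matrix on $N+1$ buses, consisting of a balance row and line rows, with the following property. For any positive diagonal scaling of its rows and columns, there are data satisfying Assumption 1 on which HPR, applied to the scaled problem from $w^0=0$ with any fixed $\sigma>0$, needs at least $\sqrt N/4$ iterations before its dispatch $\bar x^k$ meets every constraint $i$ to within $\rho_i/16$. The same holds with arbitrary restarts at the current point $\bar w^k$.*

These instances have $m=O(N^2)$. By Theorem 1, Algorithm 1 reaches the same accuracy in $O(\log N)$ iterations.

### B. Dependence on the Tolerances

The second bound adapts the classical chain construction for first-order methods [21]. Its proof is in ***Appendix F***.

**Proposition 4.** *Let $0<\varepsilon\le1/16$, $0<\delta<1$ and $n=\lceil\ln(1/\delta)/(16\varepsilon)\rceil$. There is a feasible linear program (2) with an $n\times n$ bidiagonal matrix, $b=0$, $c=(1,0,\dots,0)$ and $C=[-1,1]^n$ for which every $(\varepsilon,\delta)$-KKT pair has $y_n\ne0$.*

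Suppose that a method starts from zero and extends the support of its primal and dual iterates beyond that of $c$ only through products with $A$ and $A^*$. On this instance it needs at least $n$ products.

Algorithm 1 behaves in this way on the instance, because the two copies of a row keep equal weights until one of its variables becomes nonzero. For $\delta\le\varepsilon\le1/16$, bound (14) is therefore optimal in this class up to a factor $O(\log(2m))$. This conclusion concerns general linear programs and does not cover methods that solve linear systems directly.

## VI. Conclusion

For feasible problems with finite bounds and separable convex costs, the TAPD algorithm attains componentwise KKT accuracy in a number of iterations that depends only on the relative tolerances and on $\log m$. For DCOPF, it keeps the per-iteration order of cost of sGS-HPR and avoids a polynomial dependence on the grid size that fixed-penalty sGS-HPR provably incurs.

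The constants have not been optimized, and we make no claim about practical running times. We leave open whether the factor $\log m$ must multiply $\log(1/\delta)$.

## Appendix

### Appendix A: Proof of Proposition 1

*1) A coupling inequality.* For $p,p'\in\Delta$, let $H(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. We claim that every vector $a$ with $\|a\|_\infty\le2$ satisfies

$$\langle|p-p'|,W|a|\rangle\le\tfrac16\langle p',Wa^2\rangle+8H(p,p').\tag{16}$$

Put $t_i=|\sqrt{p_i}-\sqrt{p'_i}|$ and $\mu_i=(W|a|)_i$. The row sums of $W$ are at most $1$, so $\mu_i\le2$, and the Cauchy–Schwarz inequality gives $\mu_i^2\le(Wa^2)_i$. Therefore

$$|p_i-p'_i|\mu_i\le\big(2\sqrt{p'_i}\,t_i+t_i^2\big)\mu_i\le\tfrac16p'_i(Wa^2)_i+6t_i^2+2t_i^2.$$

Summing over $i$ proves (16).

*2) The regularizer.* For $\pi=(v,p)\in\mathbb B\times\Delta$, let

$$\omega(\pi)=\tfrac12\langle p,Wv^2\rangle+24\sum_ip_i\ln p_i.$$

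This is the regularizer of [10] with different constants. For $\pi'=(v',p')\in\mathbb B\times\Delta$ with $p'>0$, define

$$V(\pi,\pi')=\omega(\pi)-\omega(\pi')-\langle\nabla\omega(\pi'),\pi-\pi'\rangle.$$

With $a=v-v'$, expansion gives

$$V(\pi,\pi')=\tfrac12\langle p',Wa^2\rangle+\Big\langle p-p',\,W\Big(\frac{v+v'}2\circ a\Big)\Big\rangle+24\sum_ip_i\ln\frac{p_i}{p'_i}.$$

Applying $\ln t\le t-1$ to $t=\sqrt{p'_i/p_i}$ on the support of $p$ shows that the last sum is at least $2-2\sum_i\sqrt{p_ip'_i}=H(p,p')$. Since $\|v+v'\|_\infty\le2$, inequality (16) yields

$$V(\pi,\pi')\ge\tfrac13\langle p',W(v-v')^2\rangle+16H(p,p').\tag{17}$$

*3) The error terms.* Write $\pi^k=(v^k,p^k)$ and $H_k=H(p^k,p^{k-1})$, and define

$$E_k=v^k\circ W^*(p^k-p^{k-1})+G^*(p^k-p^{k-1}).$$

Then $H_0=0$, $E_0=0$, and $|E_k|\le2W^*|p^k-p^{k-1}|$ entrywise. Apply (16) with $p'=p^k$, and then (17). For every $\pi=(v,p)\in\mathbb B\times\Delta$ this gives

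$$\begin{aligned}|\langle E_k,v^k-v\rangle|&\le\tfrac13\langle p^k,W(v-v^k)^2\rangle+16H_k\\&\le V(\pi,\pi^k)-16H(p,p^k)+16H_k.\end{aligned}\tag{18}$$

Fix $\pi$ and set

$$\Psi_k=V(\pi,\pi^k)-\langle E_k,v^k-v\rangle+16H_k.$$

By (18), $\Psi_k\ge0$.

*4) One iteration.* The function $Z_{k-1}$ is convex, so the optimality condition of Step 1 implies

$$\tau Z_{k-1}(v^k)-\tau Z_{k-1}(v)\le\langle J_k,v-v^k\rangle,\tag{19}$$

where

$$J_k=G^*(2p^{k-1}-p^{k-2})+(W^*p^{k-1})\circ v^k-(W^*p^{k-2})\circ v^{k-1}.$$

Because $\nabla_v\omega(\pi^k)=(W^*p^k)\circ v^k$, we can rewrite this vector as

$$J_k=G^*p^k+\nabla_v\omega(\pi^k)-\nabla_v\omega(\pi^{k-1})-E_k+E_{k-1}.\tag{20}$$

By Step 3, $\nabla_p\omega(\pi^k)-r^k/\tau$ is a multiple of $\mathbf 1$. This also holds for $k=0$. Since $\langle\mathbf 1,p-p^k\rangle=0$,

$$\tfrac1\tau\langle r^k-r^{k-1},p-p^k\rangle=\langle\nabla_p\omega(\pi^k)-\nabla_p\omega(\pi^{k-1}),p-p^k\rangle.\tag{21}$$

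Let $S_k$ be the $k$th summand in (10). Combining (9) with (19)–(21), and using the three-point identity for $V$, we obtain

$$\begin{aligned}S_k&\le\langle\nabla\omega(\pi^k)-\nabla\omega(\pi^{k-1}),\pi-\pi^k\rangle+\langle E_k-E_{k-1},v^k-v\rangle\\&=V(\pi,\pi^{k-1})-V(\pi,\pi^k)-V(\pi^k,\pi^{k-1})\\&\quad+\langle E_k,v^k-v\rangle-\langle E_{k-1},v^{k-1}-v\rangle+\langle E_{k-1},v^{k-1}-v^k\rangle.\end{aligned}$$

Inequality (18), with index $k-1$ and point $\pi^k$, bounds the last term by $V(\pi^k,\pi^{k-1})-16H_k+16H_{k-1}$. Hence $S_k\le\Psi_{k-1}-\Psi_k$, and

$$\sum_{k=1}^KS_k\le\Psi_0=\tfrac12\langle p,Wv^2\rangle+24\sum_ip_i\ln(2mp_i)\le\tfrac12+24L.\qquad■$$

### Appendix B: Proof of Proposition 2

Equation (11) and the convexity of $Z_{k-1}$ give

$$(1+\tau)Z_{k-1}(\xi^k)\le Z_{k-1}(\xi^{k-1})+\tau Z_{k-1}(v^k).$$

Equation (11) also gives $v^k-\xi^k=(\xi^k-\xi^{k-1})/\tau$. Using (9) and (12), we find

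$$\begin{aligned}Z_k(\xi^k)-Z_{k-1}(\xi^{k-1})&\le\tau Z_{k-1}(v^k)+\langle p^k,G\xi^k\rangle\\&=\ell_k(v^k)-\langle p^k,G(v^k-\xi^k)\rangle\\&=\ell_k(v^k)-\tfrac1\tau\langle p^k,r^k-r^{k-1}\rangle.\end{aligned}$$

Sum over $k$ and apply Proposition 1. Since $\sum_k\ell_k=Z_K-Z_0$ and $r^0=0$, every $(v,p)\in\mathbb B\times\Delta$ satisfies

$$Z_K(\xi^K)-Z_K(v)+\tfrac1\tau\langle p,r^K\rangle\le\tfrac12+24L+Z_0(\xi^0)-Z_0(v).$$

The function $Z_0=L\varphi$ varies by at most $2L$ on $\mathbb B$, and $L\ge\ln2>1/2$. The right-hand side is therefore at most $27L$.

Finally, $\max_{p\in\Delta}\langle p,r^K\rangle=\|\hat A\xi^K-\hat b\|_\infty$ by (12). Maximizing over $v$ and $p$ proves (13). ■

### Appendix C: Proof of Theorem 1

Put $q=(1+\tau)^{-K}$. We have $1/\ln(1+\tau)\le1+1/\tau\le137L/\varepsilon$. Hence (14) implies

$$q\le\varepsilon\delta/270\le\eta/2.$$

By (12) and (13),

$$\|\xi^K-\hat\xi^K\|_\infty\le q,\qquad\|\hat A\xi^K-\hat b\|_\infty\le\eta,\qquad\varphi_K(\xi^K)-\min_{\mathbb B}\varphi_K\le27q.\tag{22}$$

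*1) Feasibility and complementarity.* Step 5 and (22) give $\|\bar\xi-\xi^K\|_\infty\le\eta+q$. Let $e=Ax-s-b$. By (7) and the row-sum bound,

$$|e_i|\le2\rho_i(\eta+\eta+q)\le5\eta\rho_i=\varepsilon\rho_i.$$

Step 6 ensures that $y\in D$ and $y_is_i=0$ for all $i$. Since $s\ge0$ and $s$ vanishes on the equality rows, $-s\in\mathcal N_D(y)$. This proves the first inclusion in (3) and the first bound in (4).

No slack is at its upper bound. Indeed, $s_i=2\rho_i$ and (5) would give $e_i<-\rho_i$, which is impossible for $\varepsilon\le1$.

*2) A small subgradient.* Both constraint sets in Step 5 are boxes, and $\varphi_K$ is finite and convex. The optimality condition therefore provides a vector $h$ with

$$h\in\partial\varphi_K(\bar\xi)+\mathcal N_{\mathbb B}(\bar\xi),\qquad-h\in\mathcal N_{\hat\xi^K+\eta\mathbb B}(\bar\xi).\tag{23}$$

The second inclusion gives $\langle h,\hat\xi^K-\bar\xi\rangle=\eta\|h\|_1$. Since $\xi^K\in\mathbb B$, the first inclusion and (22) give

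$$27q\ge\varphi_K(\xi^K)-\varphi_K(\bar\xi)\ge\langle h,\xi^K-\bar\xi\rangle\ge(\eta-q)\|h\|_1.$$

Thus $\|h\|_1\le54q/\eta=270q/\varepsilon\le\delta$.

*3) Stationarity in the original variables.* If $\rho_0=0$, then $y=0$ and $f$ is constant on $C$, so $d=0$ satisfies (3). Assume now that $\rho_0>0$.

We have $\varphi_K(\xi)=\varphi(\xi)-\langle\hat y,\hat A\xi\rangle$. For an inequality row $i$, (23) therefore reads

$$h_{j(i)}\in\hat y_i/2+\mathcal N_{[-1,1]}(\bar\xi_{j(i)}).$$

Because $\bar\xi_{j(i)}<1$, Step 6 makes $\tilde y_i$ the point of $-\mathcal N_{[-1,1]}(\bar\xi_{j(i)})$ nearest to $\hat y_i$. It follows that $|\hat y_i-\tilde y_i|\le2|h_{j(i)}|$.

For $j\le n$, define

$$d_j=\frac{\rho_0}{\gamma_j}\Big(h_j+\sum_i\hat A_{ij}(\hat y_i-\tilde y_i)\Big).$$

The $j$th component of $\partial\varphi(\bar\xi)$ is $(\gamma_j/\rho_0)\partial f_j(x_j)$, and $(\hat A^*\tilde y)_j=(\gamma_j/\rho_0)(A^*y)_j$. Hence (23) gives $d\in\partial f(x)-A^*y+\mathcal N_C(x)$.

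Finally, $\sum_{j\le n}|\hat A_{ij}|=1/4$ for every row, so

$$\frac1{\rho_0}\sum_{j\le n}\gamma_j|d_j|\le\sum_{j\le n}|h_j|+\frac12\sum_{j>n}|h_j|\le\delta.\qquad■$$

### Appendix D: Proof of Corollary 1

We use the following result of Jambulapati and Tian [12]. Suppose that $B$ has $M\ge2$ rows, each of $\ell_1$ norm at most $1$. Then, for any vector $a$, the function $\max_i(B\xi-a)_i$ can be minimized over $[-1,1]^n$ to additive error $\varepsilon'\in(0,1]$ in $O(\log M/\varepsilon')$ iterations. Each iteration uses $O(1)$ products with $B$, $|B|$ and their transposes, and $O(M+n)$ further operations.

If $\rho_0=0$, Theorem 1 already proves the corollary. Otherwise, for a level $\theta$, let $F_\theta(x)$ be the maximum of the following affine functions:

- $(\langle c,x\rangle-\theta)/\rho_0$;
- $(b-Ax)_i/\rho_i$ for all rows;
- $(Ax-b)_i/\rho_i$ for the equality rows.

After the substitution (6), the cited result minimizes $F_\theta$ over $C$ to error $\varepsilon/4$ in $O(L/\varepsilon)$ iterations. Accept $\theta$ if the computed point has $F_\theta\le\varepsilon/4$. Every $\theta\ge f^*$ is accepted, because then $\min_CF_\theta\le0$.

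Bisection on $[\min_Cf,\max_Cf]$ maintains an accepted upper endpoint and a lower endpoint that is at most $f^*$. After $O(\log(2/\varepsilon))$ steps, the interval has length at most $\varepsilon\rho_0/4$. The point $x^\circ$ computed for the upper endpoint violates row $i$ by at most $\varepsilon\rho_i/4$ and satisfies $\langle c,x^\circ\rangle\le f^*+\varepsilon\rho_0/2$.

Move each $b_i$ by at most $\varepsilon\rho_i/4$ so that $x^\circ$ becomes feasible. Append the row $-\langle c,x\rangle\ge-\langle c,x^\circ\rangle$, whose range is $\rho_0$. Apply Theorem 1 to this problem with tolerances $(\varepsilon/2,\delta)$.

The output satisfies $\langle c,x\rangle\le f^*+\varepsilon\rho_0$, and the total perturbation of $b_i$ is at most $3\varepsilon\rho_i/4$. If $y_0\ge0$ is the multiplier of the appended row, then

$$d\in(1+y_0)c-A^*y+\mathcal N_C(x).$$

Dividing $y$ and $d$ by $1+y_0$ preserves $\mathcal N_D(y)$ and does not increase $|d|$. The result is an $(\varepsilon,\delta)$-KKT pair of (2). ■

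### Appendix E: Proof of Proposition 3

*1) The instance.* Take the complete network on buses $0,\dots,N$, with unit susceptances and reference bus $0$. Let $x_j$ be the net injection at bus $j$, subject to $\sum_jx_j=0$. For $i,j\ge1$, the flow from $i$ to $j$ is $(x_i-x_j)/(N+1)$. Give these lines the limit $1/(4(N+1))$, and leave the lines at bus $0$ unconstrained.

Let the column scaling be $x_j=\mu_j\tilde x_j$, and choose $j_0\ge1$ with $\mu_{j_0}=\max_{j\ge1}\mu_j$. Set $c=0$ and impose the bounds

$$x_0\in[-2N,0],\qquad x_{j_0}\in[1,2],\qquad x_j\in[0,2]\ \text{ for all other }j.$$

The point $(-N,1,\dots,1)$ is feasible.

Each line row has range at most $4/(N+1)$. A point of $C$ that meets these rows to within $\rho_i/16$ therefore has $x_j\ge x_{j_0}-1/2\ge1/2$ for all $j\ge1$. With $a=1/\mu_{j_0}$, its scaled version satisfies

$$\|\tilde x\|_2\ge a\sqrt N/2.\tag{24}$$

*2) A bound on the growth of the iterates.* From here on, all symbols refer to the scaled problem. We have $b_1=0$, $b_2\le0$ and $\|\Pi_C(0)\|_2=a$.

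Put $Q=AA^*+\mathcal T_1$, where $\mathcal T_1\succeq0$. For $w=(y,z,x)$, the seminorm of [1] is

$$\|w\|_{\mathcal M}^2=\sigma\langle y,Qy\rangle+2\langle y,Ax\rangle+\frac{\|x\|_2^2}\sigma\ge\frac{\|x+\sigma A^*y\|_2^2}\sigma.\tag{25}$$

By [1, (33), (34) and (92)], one sweep $w\mapsto\bar w$ with $c=0$ satisfies

$$\bar x=\Pi_C(x+\sigma A^*y),\qquad0\in A(2\bar x-x)-b+\mathcal N_D(\bar y)+\sigma Q(\bar y-y).\tag{26}$$

The reflection $\mathcal Fw=2\bar w-w$ is nonexpansive in $\|\cdot\|_{\mathcal M}$; see [1, Propositions 3 and 6] and [2].

Apply (26) at $w=0$ and take the inner product of the inclusion with $\bar y$. Since $D$ is a cone,

$$\sigma\langle\bar y,Q\bar y\rangle+2\langle\bar y,A\bar x\rangle=\langle b,\bar y\rangle\le0.$$

Hence $\|\mathcal F0\|_{\mathcal M}\le2a/\sqrt\sigma$. By nonexpansiveness, $\|\mathcal Fw\|_{\mathcal M}\le\|w\|_{\mathcal M}+2a/\sqrt\sigma$ for every $w$.

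With or without restarts, each HPR iterate is a convex combination of earlier iterates and their reflections. Induction gives $\|w^k\|_{\mathcal M}\le2ka/\sqrt\sigma$. Equations (25) and (26) then give $\|\bar x^k\|_2\le(2k-1)a$. Comparison with (24) shows that $k\ge\sqrt N/4$. ■

### Appendix F: Proof of Proposition 4

Let $\theta=1-8\varepsilon\in[1/2,1)$. Take the equality constraints

$$x_i-\theta x_{i+1}=0\quad(i<n),\qquad x_n=0.$$

The point $x=0$ is feasible. Moreover, $\gamma_j=2$, $\rho_0=2$ and $\rho_i\le4$.

An $(\varepsilon,\delta)$-KKT pair satisfies $\|x\|_\infty\le\theta\|x\|_\infty+4\varepsilon$, so $\|x\|_\infty\le1/2$. Thus $\mathcal N_C(x)=\{0\}$, and $d=c-A^*y$ has $\|d\|_1\le\delta$.

With the convention $y_0=0$, we have $(A^*y)_j=y_j-\theta y_{j-1}$. Therefore

$$\sum_{j=1}^n\theta^{n-j}d_j=\theta^{n-1}-y_n,$$

and $|\theta^{n-1}-y_n|\le\delta$. Since $\theta\ge\exp(-16\varepsilon)$ and $n-1<\ln(1/\delta)/(16\varepsilon)$, we have $\theta^{n-1}>\delta$. Hence $y_n>0$. ■
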